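# How Wrong Can a Prototype Classifier Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

A prototype classifier assigns a query to the class with the nearest support mean. Existing risk bounds describe when it works, and the bound of Hou and Sato motivates $L_2$-normalization through the variance of the feature norm. We ask how badly the classifier can fail, and what role that variance plays when it does. For binary $K$-shot classification with $D$-dimensional features, we prove that the smallest possible accuracy is of order $\min\{K^2/D,\ \log(2K)/K\}$. The bounds match up to absolute constants for all $K$ and $D$ and need no assumption on the feature distributions. We also show that the accuracy can fall below a small constant times $\log(2K)/K$ only if the trimmed, centered features have nearly constant norm. Variance of the norm therefore rules out the most extreme failures. Normalization removes this protection and can lower the accuracy from nearly $1/2$ to nearly $0$, even when the norm is pure noise.

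## 1 Introduction

The prototype classifier [1] is a standard tool for few-shot learning. It averages the $K$ support features of each class and applies the nearest neighbor rule to the averages. Centering and $L_2$-normalizing the features often improves it considerably [2].

Hou and Sato [4] explain this improvement by a risk bound that drops the Gaussian assumption of Cao et al. [3]. Their bound involves the variance of the squared feature norm, the variation of the within-class variance across classes, and the ratio of within-class to between-class variance. It is always at least $1/2$ (Section 3.2), so it limits how far *below chance* the classifier can fall. This suggests two questions. How far below chance can a prototype classifier actually fall? Is the variance of the norm what takes it there?

Our contributions are as follows.

1. We determine the worst-case accuracy up to absolute constants: it is $\min\{K^2/D,\ \log(2K)/K\}$. It first rises and then falls with the number of shots.
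2. We describe the features on which the accuracy is much smaller than $\log(2K)/K$. After trimming, they have nearly equal class means, nearly equal within-class variances, and a *small* variance of the centered norm.
3. We show that $L_2$-normalization does not improve the order of the worst case, and that it can turn a chance-level classifier into one that is almost always wrong.

These results concern the worst case and are compatible with the gains from normalization observed on image benchmarks.

## 2 Related Work

**Risk bounds for prototype classifiers.** Cao et al. [3] and Hou and Sato [4] apply the one-sided Chebyshev inequality to a difference of squared distances. We use their observation that this difference has nonnegative mean after averaging over classes. Galanti et al. [5] bound the risk by a variance-to-distance ratio. All these bounds need separated class means. Sorscher et al. [6] give an approximate error formula in terms of class radii, mean separation and effective dimension. The bias caused by unequal radii is also analyzed by Hall et al. [7].

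**Accuracy below chance.** Kowalczyk and Chapelle [8] study *anti-learning*, in which standard classifiers are systematically worse than guessing on symmetric high-dimensional configurations. Our simplex example is of their type. Bleakley and Ramdas [9] study our experiment with $K=1$. They give examples with nearest neighbor accuracy about $0.492$ on the line and $0.448$ in $\mathbb R^3$, and construct other rules that always beat chance. David et al. [10] prove a linear lower bound on the dimension of two point sets in which *every* cross distance is shorter than every internal distance. To our knowledge, the order of the worst-case accuracy has not been determined before. The main new content here is the lower bound for $K\ge2$.

**Techniques.** Our argument for $K=1$ is Katona's method of applying Turán's theorem to random vectors [11]. For $K\ge2$ we use the convexity count of complete bipartite subgraphs of Kővári, Sós and Turán [12], and an iterated trimming in the spirit of Dunagan and Vempala [13].

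## 3 Theoretical Analysis of Worst-Case Accuracy

We first fix the setting and explain what the existing bound leaves open. We then state the two theorems and discuss feature transformations.

### 3.1 Problem Setting

Let $P$ and $Q$ be Borel probability measures on $\mathbb R^D$, the feature distributions of two classes. An episode consists of independent features $X_0,\dots,X_K\sim P$ and $Y_0,\dots,Y_K\sim Q$. The prototypes are
$$\bar X=\frac1K\sum_{i=1}^KX_i,\qquad \bar Y=\frac1K\sum_{i=1}^KY_i .$$
The query is $X_0$ or $Y_0$ with equal probability. It receives the label of the nearer prototype, and ties are decided by a fair coin. We denote the probability of a correct label by $\mathrm{Acc}_K(P,Q)$.

We write $\mu_P,\Sigma_P$ for the mean and covariance of $P$ when they exist. The Euclidean, Frobenius and $L^p$ norms are $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_p$.

### 3.2 What Does the Existing Bound Leave Open?

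In [4] the classes $c_1,c_2$ are drawn independently, and $\Sigma$ is the covariance of the class means. The risk bound has the form $1-4(\operatorname{Tr}\Sigma)^2/\mathcal V$, where $\mathcal V$ is a sum of nonnegative terms. One term is at least $4(\operatorname{Tr}\Sigma)^2$. Another is $\mathbb E|\mu_{c_1}-\mu_{c_2}|^4\ge4(\operatorname{Tr}\Sigma)^2$. The bound therefore lies in $[1/2,1]$.

It gives no information when the class means coincide, and it tends to $1$ as the variance of the norm grows. It does not tell us whether the true risk can approach $1$ in either case.

### 3.3 Relating Dimension, Shots and Variance of Norm to Accuracy

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $K,D\ge1$,*
$$c\min\Big\{\frac{K^2}{D},\frac{\log(2K)}{K}\Big\}\ \le\ \inf_{P,Q}\mathrm{Acc}_K(P,Q)\ \le\ \min\Big\{\frac{K(K+1)}{D+1},\frac{12\log K+4}{K}\Big\}.$$
*For $K=1$ the infimum is at least $1/(4(D+1))$.*

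For $K\ge2$, the lower bound follows from the next theorem, whose bounds do not involve the dimension.

**Theorem 2.** *There are absolute constants $c_0,C>0$ with the following property. Let $K\ge2$ and $\varepsilon>0$, and suppose that*
$$4\,\mathrm{Acc}_K(P,Q)\le\varepsilon\le c_0\log(2K)/K .$$
*Put $\rho=\sqrt{\varepsilon\log(2K)}$. Then $P$ and $Q$ can each be conditioned on a bounded set of probability at least $1-1/K$ so that the conditioned distributions satisfy $v:=\operatorname{Tr}\Sigma_P+\operatorname{Tr}\Sigma_Q>0$ and*
$$\operatorname{Var}\big[|X-\mu_P|^2\big]+\operatorname{Var}\big[|Y-\mu_Q|^2\big]\le C\rho\,v^2/K,\tag{1}$$
$$(\operatorname{Tr}\Sigma_P-\operatorname{Tr}\Sigma_Q)^2\le C\rho\,v^2/K^2,\tag{2}$$
$$|\mu_P-\mu_Q|^2\le C\rho\,v/K^2,\tag{3}$$
$$\operatorname{Tr}(\Sigma_P^2)+\operatorname{Tr}(\Sigma_Q^2)\le C\varepsilon\,v^2/K^2.\tag{4}$$

**Remark.** Inequalities (1)–(3) concern two-class versions of the three statistics in [4]. We measure the norm from the class mean because the classifier is invariant under translation. Together they say that both classes lie near one sphere around their nearly common mean. Inequality (4) says that their effective dimension is at least of order $K^2/\varepsilon$.

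The theorems have the following consequences.

1. For large $D$, the best distribution-free guarantee is of order $D^{-1/3}(\log D)^{2/3}$. It is reached with about $(D\log D)^{1/3}$ shots.
2. Suppose the left side of (1) is at least $\nu v^2$ after every conditioning allowed in Theorem 2. Then, in every dimension,
$$\mathrm{Acc}_K(P,Q)\ge c\min\Big\{\frac{K^2\nu^2}{\log(2K)},\frac{\log(2K)}K\Big\}.$$
This guarantee improves as the variance of the norm grows.

The upper bound of Theorem 1 is proved in Section 4. The lower bound and Theorem 2 are proved in the Appendix.

### 3.4 Feature-Transformation Methods

The lower bound applies after any fixed feature transformation, with $D$ equal to its output dimension. In particular, a fixed projection to $O(K^3/\log(2K))$ dimensions guarantees accuracy at least of order $\log(2K)/K$. Normalization acts differently. Restricting to unit-norm features leaves the order of the worst case unchanged for $D\ge2$, and normalizing can create the structure described in Theorem 2. Both facts are proved below.

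## 4 Evaluation on Explicit Distributions

### 4.1 Two Extremal Examples

**Opposite simplices.** Let $s_0,\dots,s_D\in\mathbb R^D$ be unit vectors with $\langle s_i,s_j\rangle=-1/D$ for $i\ne j$. Let $P$ be uniform on the $s_i$ and $Q$ uniform on the $-s_i$. By symmetry, take the query to be $X_0$.

Except with probability at most $(2K+K(K-1))/(D+1)$, the index of the query occurs in neither support and no index repeats within a support. In that case $|\bar X|=|\bar Y|$ and $\langle X_0,\bar X\rangle=-1/D<1/D=\langle X_0,\bar Y\rangle$, so the label is wrong. Hence $\mathrm{Acc}_K\le K(K+1)/(D+1)$.

**Rare outliers on a line.** Put $p=12\log K/K$. We may assume $0<p<1$, since otherwise the claimed bound exceeds $1$. Let $P$ give mass $1-p$ to the point $1$ and mass $p$ to $1-2/p$, and let $Q$ be its reflection.

By the Chernoff bound, both supports contain strictly between $Kp/2$ and $3Kp/2$ outliers, except with probability at most $4e^{-Kp/12}=4/K$. Then $\bar X\in(-2,0)$ and $\bar Y\in(0,2)$, so every query other than an outlier is mislabeled. Hence $\mathrm{Acc}_K\le p+4/K$. This completes the upper bound of Theorem 1.

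### 4.2 Comparison Before and After $L_2$-Normalization

The first example already has unit norm. Map the second to the unit circle by $x\mapsto(\cos\delta x,\sin\delta x)$. After translation and rescaling, this map converges to an isometry as $\delta\to0$. Only finitely many strict comparisons are involved, so they all persist for small $\delta$. Theorem 1 therefore holds for unit-norm features whenever $D\ge2$.

Now multiply each feature of the first example by an independent radius, uniform on $[1,2]$. Call the support radii $R_i$ and $R_i'$. On the same event as before,
$$K^2\big(|X_0-\bar Y|^2-|X_0-\bar X|^2\big)=\sum_{i=1}^K(R_i'^2-R_i^2)+O(K^2/D).$$
The sum is symmetric and has no atoms. Thus, for fixed $K$ and $D\to\infty$, the accuracy tends to $1/2$ before normalization and to $0$ after it. The features have mean zero, so centering first changes nothing.

### 4.3 Independently Sampled Classes

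In the model of [3, 4], the accuracy is an average of $\mathrm{Acc}_K$ over pairs of classes, so our lower bound applies. It remains sharp in order when $D\ge8\log K$.

For the first example, take a simplex in $\mathbb R^{\lfloor D/2\rfloor}$. Index the classes by a uniform angle $\theta$ and use the features $(s_i\cos\theta,s_i\sin\theta)$. The same argument applies because $\cos(\theta-\theta')<1$ almost surely.

For the second, index the classes by a uniform unit vector $u$ and place $P$ along $u$, with $p=768\log K/K$. Except with probability at most $p+4/K+e^{-D/8}$, the query is $u$, the prototypes are $-ru$ and $-r'u'$ with $r,r'\in(7/8,9/8)$, and $\langle u,u'\rangle\le1/2$. The squared distance to the correct prototype then exceeds $3.5$, while the other is below $3.4$.

## 5 Conclusion

We determined the order of the worst-case accuracy of a binary prototype classifier for every dimension and number of shots. Rare outliers can lower the accuracy to order $\log(2K)/K$. Going further requires features of high effective dimension and nearly constant centered norm.

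Our analysis has limitations. The constants for $K\ge2$ are far too weak for numerical use, we do not claim that the rates in (1)–(3) are optimal, and we treat only two classes.

**Broader impact.** This work is theoretical. It shows that accuracy far below chance need not indicate swapped labels or a faulty implementation.

## References

[1] J. Snell, K. Swersky, R. Zemel. Prototypical networks for few-shot learning. NeurIPS, 2017.

[2] Y. Wang, W.-L. Chao, K. Weinberger, L. van der Maaten. SimpleShot: Revisiting nearest-neighbor classification for few-shot learning. arXiv:1911.04623.

[3] T. Cao, M. Law, S. Fidler. A theoretical analysis of the number of shots in few-shot learning. ICLR, 2020.

[4] M. Hou, I. Sato. A closer look at prototype classifier for few-shot image classification. NeurIPS, 2022. arXiv:2110.05076.

[5] T. Galanti, A. György, M. Hutter. On the role of neural collapse in transfer learning. ICLR, 2022.

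[6] B. Sorscher, S. Ganguli, H. Sompolinsky. Neural representational geometry underlies few-shot concept learning. PNAS 119, 2022.

[7] P. Hall, J. S. Marron, A. Neeman. Geometric representation of high dimension, low sample size data. J. R. Stat. Soc. B 67, 2005.

[8] A. Kowalczyk, O. Chapelle. An analysis of the anti-learning phenomenon for the class symmetric polyhedron. ALT, 2005.

[9] K. Bleakley, A. Ramdas. Extreme classification: beating chance with one training example from each class. arXiv:2609.20897.

[10] R. David, Karthik C. S., B. Laekhanukit. On the complexity of closest pair via polar-pair of point-sets. arXiv:1608.03245.

[11] G. O. H. Katona. Graphs, vectors and probabilistic inequalities (in Hungarian). Mat. Lapok 20, 1969.

[12] T. Kővári, V. T. Sós, P. Turán. On a problem of K. Zarankiewicz. Colloq. Math. 3, 1954.

[13] J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. J. Comput. Syst. Sci. 68, 2004.

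## A Appendix

The proof of Theorem 2 compares the size of the classification margin with the fluctuations of inner products between support features. Lemma 2 shows that an almost always wrong classifier has a small margin. Lemmas 3 and 4 show that a small margin forces small fluctuations relative to a trimming radius. Lemma 5 shows that this radius is comparable to the typical centered norm.

### A.1 Notation and Trimming

Define the scaled margins of the two queries by
$$\alpha=K^2\big(|X_0-\bar Y|^2-|X_0-\bar X|^2\big),\qquad \beta=K^2\big(|Y_0-\bar X|^2-|Y_0-\bar Y|^2\big).$$
With $Z_i=X_i-Y_i$ and $S=\sum_{i=1}^KZ_i$, their sum is
$$G:=\alpha+\beta=2K\langle Z_0,S\rangle .$$
Let $\mathcal E=\{\alpha\ge0\}\cup\{\beta\ge0\}$. Then $\Pr(\mathcal E)\le4\,\mathrm{Acc}_K(P,Q)$, and
$$G<\alpha<0\quad\text{and}\quad G<\beta<0\qquad\text{outside }\mathcal E.\tag{5}$$

Through Section A.6 we assume the hypotheses of Theorem 2. The letter $C$ denotes absolute constants that do not depend on $c_0$. The constant $c_0$ is chosen last and sufficiently small.

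Put $\ell=\log(2K)$ and $L=\log(1/\varepsilon)$. Let $m\ge1$ be the largest power of two with $m^4\le\log_2K$, and put $k=m^2$ and $n=m^3$. Since $\varepsilon\le\min\{c_0,K^{-1/2}\}$, the number $L$ is as large as we wish, and
$$K\varepsilon\le c_0\ell\le4c_0L,\qquad \rho^2\le2c_0,\qquad \ell/32\le k^2\le3L,\qquad n\le(3L)^{3/4},\qquad 2n\le K.\tag{6}$$

For each of $P$ and $Q$, choose a closed ball of smallest radius having probability at least $1-1/(2K)$. Such a ball exists by compactness. Let $M$ be the larger squared radius. A *trimmed pair* is obtained by conditioning each distribution on a subset of its ball of probability at least $1-1/K$.

A trimmed episode has density at most $(1-1/K)^{-2K-2}\le64$ with respect to an original one. Hence $\Pr(\mathcal E)\le64\varepsilon$ for every trimmed pair. In particular $M>0$, because two point masses give $G\ge0$.

For a trimmed pair, write $\xi_i=X_i-\mu_P$ and $\eta_i=Y_i-\mu_Q$. These have squared norm at most $4M$. Define
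$$U=\sum_{i=1}^K\xi_i,\qquad V=\sum_{i=1}^K\eta_i,\qquad d=K(\mu_P-\mu_Q),$$
$$\sigma=K\max\{\|\Sigma_P\|_F,\|\Sigma_Q\|_F\},\qquad \Gamma=\mathbb E|G|.$$
Then $S=d+U-V$ and $0\le2|d|^2=\mathbb EG\le\Gamma$.

By Markov's inequality, any subset of the $2K+2$ features can be fixed at values for which, conditionally,
$$\Pr(\mathcal E)\le192\varepsilon,\qquad \mathbb E|G|\le3\Gamma.\tag{7}$$
We call this *freezing* those features.

For independent centered vectors, expanding the fourth power gives
$$\mathbb E\Big|\sum\zeta_i\Big|^4\le3\Big(\sum\mathbb E|\zeta_i|^2\Big)^2+\sum\mathbb E|\zeta_i|^4.\tag{8}$$

**Lemma 1.** *Let $W,W'$ be independent, each a sum of independent centered vectors of squared norm at most $a$. If their covariances $\Psi,\Psi'$ have Frobenius norm at most $s$, then $\|\langle W,W'\rangle\|_4^2\le s(3s+a)$.*

*Proof.* Write $W=\sum\zeta_i$. By (8), conditionally on $W'$,
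$$\mathbb E\langle W,W'\rangle^4\le3\,\mathbb E(W'^\top\Psi W')^2+\sum\mathbb E\langle\zeta_i,W'\rangle^4.$$
Applying (8) to $\Psi^{1/2}W'$ bounds the first term by $9s^4+3as^3$. For $|x|^2\le a$, (8) also gives $\mathbb E\langle x,W'\rangle^4\le(3as+a^2)\,x^\top\Psi'x$. The second term is therefore at most $(3as+a^2)s^2$. ∎

### A.2 Bounding the Margin

**Lemma 2.** *Every trimmed pair satisfies $\Gamma\le Cc_0^{1/8}\sqrt\ell\,\sigma$.*

*Proof.* **Step 1: reduction to a small set of queries.** Put $B=K(\Sigma_P+\Sigma_Q)$. Given the queries, $G$ has mean $g=2K\langle Z_0,d\rangle$ and variance $s^2=4K^2Z_0^\top BZ_0$. We have
$$\mathbb Es^2=4K\|B\|_F^2+4d^\top Bd\le16K\sigma^2+4\sigma\Gamma .$$
Let $A=\{g>s\}$ and $p=\Pr(A)$. On $A$, the one-sided Chebyshev inequality gives $G\ge0$ with conditional probability at least $1/2$. Hence $p\le128\varepsilon$.

Put $e_P=K\,\mathbb E[\xi_0\mathbf 1_A]$ and $e_Q=K\,\mathbb E[\eta_0\mathbf 1_A]$. Since $\mathbb EG\ge0$ and $G_+\le g\mathbf 1_A+(s+|G-g|)\mathbf 1_{G\ge0}$,
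$$\Gamma\le2\,\mathbb EG_+\le4p|d|^2+4|d|\,|e_P-e_Q|+32\sqrt\varepsilon\,\|s\|_2 .$$
Using $|d|^2\le\Gamma/2$ and the arithmetic–geometric mean inequality, we obtain an absolute $C_1\ge1$ with
$$\Gamma\le C_1\big(\sqrt{K\varepsilon}\,\sigma+|e_P|^2+|e_Q|^2\big).\tag{9}$$

**Step 2: gathering those points in one support.** Assume $p>0$, since otherwise $e_P=e_Q=0$. Freeze the queries and the $Y$-support. Then $\beta$ equals $|U|^2$ plus an affine function of $U$.

Let $T=\lceil400C_1\rceil$, and fill a $T\times K$ array with independent copies of $(\xi_0,\mathbf 1_A)$. Call an entry *flagged* if its second coordinate is $1$. In each column with exactly one flagged entry, swap that entry into row $1$. Let $U_t$ and $\tilde U_t$ be the vector sums of row $t$ before and after the swaps.

Each new row has i.i.d. entries, with unchanged laws given the flag. The flag probability is $p+(T-1)p(1-p)^{T-1}$ in row $1$, and $p-p(1-p)^{T-1}$ in the other rows. It follows that:

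- the density of a new entry with respect to an old one is at most $T$ and has second moment at most $1+T^2p$;
- its mean is $(T-1)(1-p)^{T-2}e_P/K$ in row $1$, and $-(1-p)^{T-2}e_P/K$ in the other rows.

Use each old and each new row as the centered $X$-support. By (6), (7) and Cauchy–Schwarz, the probability that any of these $2T$ episodes lies in $\mathcal E$ is at most
$$2T\sqrt{192\varepsilon}\;e^{T^2Kp/2}\le\varepsilon^{1/4}.$$

The swaps preserve the total sum, so the affine terms cancel in
$$\Delta:=\sum_t\big(\beta(\tilde U_t)-\beta(U_t)\big)=\sum_t\big(|\tilde U_t|^2-|U_t|^2\big).$$
The squared norms of individual entries cancel as well. Only the off-diagonal sums $\sum_{i\ne j}\langle\zeta_i,\zeta_j\rangle$ of the rows remain.

For $K$ i.i.d. vectors with mean $\mu$ and covariance $\Psi$, such a sum has mean $K(K-1)|\mu|^2$. Expanding around $\mu$ shows that its $L^2$ norm is at most $C(K^2|\mu|^2+K\|\Psi\|_F)$. In every row $\Psi\preceq T\Sigma_P$. Therefore
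$$\mathbb E\Delta\ge T^2|e_P|^2/16,\qquad \|\Delta\|_2\le CT^3(|e_P|^2+\sigma).$$

If none of the episodes lies in $\mathcal E$, then (5) gives $\Delta\le\sum_t|G(U_t)|$. Hence
$$T^2|e_P|^2/16\le3T\Gamma+C\varepsilon^{1/8}T^3(|e_P|^2+\sigma),$$
and so $|e_P|^2\le96\Gamma/T+CT\varepsilon^{1/8}\sigma$. The same holds for $e_Q$. Substituting in (9) gives $\Gamma\le C(\sqrt{K\varepsilon}+\varepsilon^{1/8})\sigma$, and (6) finishes the proof. ∎

### A.3 An Inequality for Inner Products of Sums

The factor $1/k$ in the next lemma produces the logarithm in Theorem 1.

**Lemma 3.** *Let $(W_l,\omega_l)$, $1\le l\le2n$, be i.i.d., where $W_l$ is a bounded vector and $(-W_l,\omega_l)$ has the same law as $(W_l,\omega_l)$. Put $H=\langle\sum_{l\le n}W_l,\sum_{l>n}W_l\rangle$. Suppose that, for some $\gamma>0$ and $2\le\Lambda\le L^3$,*
$$0\le\omega_l\le\Lambda\gamma,\qquad 2n\,\mathbb E\omega_l\le\gamma,\qquad \Pr\Big(|H|>\sum\omega_l\Big)\le\delta:=2000\varepsilon .$$
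*Then $\|H\|_2\le C\gamma/k+C(\log\Lambda)\,\varepsilon^{1/4}\|H\|_4$.*

*Proof.* We call the $\omega_l$ marks. Put $h_{ij}=\langle W_i,W_j\rangle$ for $i\le n<j$. Let $h=\langle W,W'\rangle$ denote one such product, with marks $\omega,\omega'$. For a set $A$ of marks, put $\Psi_A=\mathbb E[WW^\top;\omega\in A]$. Then
$$\|\Psi_A\|_F^2=\mathbb E[h^2;\ \omega,\omega'\in A],\qquad \|H\|_2=n\|\Psi_{[0,\infty)}\|_F .$$

For index sets $I,J$ on the two sides, $\sum_{I\times J}h_{ij}$ is the average of four copies of $H$, obtained by flipping or keeping the signs outside $I$ and outside $J$. Hence
$$\Pr\Big(\Big|\sum_{I\times J}h_{ij}\Big|>\sum\omega_l\Big)\le4\delta.\tag{10}$$
This also holds for random $I,J$ that are invariant under sign flips.

**Step 1: large products.** Put $u=2n\Lambda\gamma\ge\sum\omega_l$. Applying (10) to a pair maximizing $|h_{ij}|$ gives $\Pr(\max|h_{ij}|>u)\le4\delta$. Moreover, $\sum h_{ij}^2$ is the average of $H^2$ over all sign flips, so its $L^2$ norm is at most $\|H\|_4^2$. Let $R^2=\mathbb E[h^2;|h|>u]$. By Cauchy–Schwarz,
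$$n^2R^2\le\mathbb E\Big[\sum h_{ij}^2;\ \max|h_{ij}|>u\Big]\le2\sqrt\delta\,\|H\|_4^2.\tag{11}$$

**Step 2: moderate products.** This step applies to any symmetric i.i.d. system with $N\le n$ vectors per side, nonnegative marks of total mean at most $\gamma$, and failure probability $\delta\le\varepsilon^{0.9}$.

Let $A\subset[0,\tau]$ and $A'\subset[0,\tau']$ be sets of marks with probabilities $p,p'$. Let $j,j'\le N$ be powers of two with $jj'=k^2$, and put $b=j\tau+j'\tau'+2\gamma$. We claim that
$$\mathbb E\big[h^2;\ |h|\le L^5\gamma,\ \omega\in A,\ \omega'\in A'\big]\le Cpp'\,b^2/k^4+\gamma^2L^{-20}.\tag{12}$$
This is immediate if $\min(p,p')<L^{-30}$, so assume otherwise.

For a power of two $s\le k^2$, put $q_s=\Pr(h>b/s\mid\omega\in A,\omega'\in A')$. Choose fixed $I,J$ with $|I|\le j$, $|J|\le j'$ and $|I||J|=s$. Condition the marks in $I$ to lie in $A$ and those in $J$ to lie in $A'$. Two applications of Jensen's inequality show that all $s$ products exceed $b/s$ with probability at least $q_s^s$. Independently, the remaining marks sum to at most $2\gamma$ with probability at least $1/2$.

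On these events $\sum_{I\times J}h_{ij}>b\ge\sum\omega_l$. By (10) and (6),
$$q_s^s\le8\delta L^{60n}\le\sqrt\varepsilon .$$
By symmetry, $|h|>b/s$ has conditional probability at most $2e^{-L/(2s)}$. The conditional truncated second moment is therefore at most
$$\frac{b^2}{k^4}+\sum_{s=2,4,8,\dots}\frac{8b^2}{s^2}e^{-L/(2s)}+2L^{10}\gamma^2\sqrt\varepsilon .$$
The sum is at most $Cb^2/L^2\le Cb^2/k^4$, which proves (12). Note that $ku\le L^5\gamma$.

**Step 3: marks above $\gamma/k$.** Put $\tau_a=4^a\gamma/k$, $A_0=[0,\tau_0]$, and $A_a=(\tau_{a-1},\tau_a]$ for $a\ge1$. Let $p_a=\Pr(\omega\in A_a)$. Only levels $a\le\lceil\log_2m+\log_4\Lambda\rceil$ occur. Divide the levels $a\ge1$ into at most $C\log\Lambda$ groups, each of at most $1+\log_2m$ consecutive levels.

For $a,a'$ in the same group, take $j=k2^{a'-a}$ and $j'=k2^{a-a'}$. Both lie in $[m,n]$, and $b\le4k\sqrt{\tau_a\tau_{a'}}$. Sum (12) over such pairs. If $F$ is the union of the levels in a group, we get
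$$\|\Psi_F\|_F\le\frac Ck\sum_{a:\,A_a\subset F}p_a\tau_a+\gamma L^{-9}+R .$$
Since $\sum_{a\ge1}p_a\tau_a\le4\,\mathbb E\omega\le2\gamma/n$, the triangle inequality gives
$$n\|\Psi_{(\tau_0,\infty)}\|_F\le C\gamma/k+C(\log\Lambda)\,nR.\tag{13}$$

**Step 4: marks at most $\gamma/k$.** By Markov's inequality $p_0\ge1-1/(2m)$. All $2n$ marks thus lie in $A_0$ with probability at least $4^{-k}$. Condition on this event, and add up the vectors and their marks in consecutive batches of $m$.

The resulting system has $k$ vectors per side, the same $H$, and failure probability at most $4^k\delta\le\varepsilon^{0.9}$. Its marks satisfy
$$\mathbb E\omega^*\le\frac{\gamma}{2k},\qquad \mathbb E\omega^{*2}\le\tau_0\mathbb E\omega^*+(\mathbb E\omega^*)^2\le\frac{\gamma^2}{k^2}.$$
They occupy fewer than $L$ levels. Apply (12) to every pair of levels, with $j=j'=k$ and $b\le2k(\tau_a+\tau_{a'})$. A product $h^*$ of two batches then satisfies
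$$\mathbb E[h^{*2};|h^*|\le ku]\le C(\tau_0^2+\mathbb E\omega^{*2})/k^2+\gamma^2L^{-18}\le C\gamma^2/k^4 .$$

The product $h^*$ is a sum of $m^2=k$ terms $h_{ij}$. Let $h^\circ$ be the sum of the truncated terms $h_{ij}\mathbf 1_{|h_{ij}|\le u}$, which are orthogonal by sign symmetry. We have $|h^\circ|\le ku$. Since $p_0\ge1/2$, Step 1 gives $\Pr(h^\circ\ne h^*)\le16k\delta$. Therefore
$$k\,\mathbb E\big[h^2\mathbf 1_{|h|\le u}\mid\omega,\omega'\in A_0\big]=\mathbb Eh^{\circ2}\le C\gamma^2/k^4+16k^3u^2\delta\le C\gamma^2/k^4 .$$
As $n^2=k^3$, this yields $n\|\Psi_{A_0}\|_F\le C\gamma/k+nR$. Adding (13) and using (11) proves the lemma. ∎

### A.4 Bounding the Covariances

**Lemma 4.** *Some trimmed pair satisfies $\sigma\le C\sqrt\varepsilon\,M$.*

*Proof.* Put $\sigma_i=2^i\sqrt\varepsilon M$, and let $i_0\ge3$ be a large absolute constant. Start by conditioning on the two balls. Then $\sigma\le KM\le\varepsilon^{-2}M\le\sigma_{\lfloor5L\rfloor}$.

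Suppose the current pair has $\sigma\le\sigma_i$, where $i_0\le i\le5L$. Condition $P$ further on
$$\xi^\top\Sigma_P\,\xi\le i^2\sigma_i^2/K,\tag{14}$$
and do the same for $Q$. Since $\mathbb E\,\xi^\top\Sigma_P\xi\le\sigma_i^2/K^2$, this removes mass at most $1/(i^2K)$. These masses sum over $i\ge3$ to less than $1/(2K)$, so all pairs obtained in this way are trimmed pairs. It suffices to show that the new pair has $\sigma\le\sigma_i/2$.

Suppose instead that the new covariance $\Sigma'$ of, say, the first class has $K\|\Sigma'\|_F>\sigma_i/2$. From now on, features and $\Gamma$ refer to the new pair. We have $\Sigma'\preceq2\Sigma_P$, and likewise for the second class. By Lemma 2 and (6),
$$12\Gamma\le\gamma:=Cc_0^{1/8}k\sigma_i .$$

**Step 1: constructing the marks.** Take $2n$ disjoint blocks of $t=\lfloor K/(2n)\rfloor\ge K/(4n)$ features from the $X$-support, with sums $B_1,\dots,B_{2n}$. Freeze all other features. Then $-\alpha$ equals $|\sum B_l|^2$ plus an affine function of $\sum B_l$. Also, $-G=\sum r(B_l)$ for an affine function $r$.

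By (5) and (7), $\Pr(r(B_1)\le0)^{2n}\le192\varepsilon$. By (6), this gives $\Pr(r(B_1)\le0)\le1/(4n)$. Restricting $\mathbb E|G|$ to the event that all $r(B_l)$ are positive, we find
$$3\Gamma\ge2n\,\mathbb E[r(B_1)_+]\Pr(r(B_1)>0)^{2n-1}\ge n\,\mathbb E[r(B_1)_+].$$

Take independent copies $\tilde B_l$, and set $W_l=B_l-\tilde B_l$ and $\omega_l=r(B_l)_++r(\tilde B_l)_+$. These pairs have the symmetry required in Lemma 3, and $2n\,\mathbb E\omega_l\le\gamma$.

Form four supports by using either the $B_l$ or the $\tilde B_l$ on each side. The alternating sum of the four values of $-\alpha$ is $2H$. Outside $\mathcal E$, each value lies in $[0,\sum\omega_l]$ by (5). Hence
$$\Pr\Big(|H|>\sum\omega_l\Big)\le768\varepsilon .$$
Lemma 1 also gives $\|H\|_4^2\le C\sigma_i(\sigma_i+M)$.

**Step 2: discarding large marks.** Put $\Lambda=300i^2\le L^3$ and $\Psi=\mathbb EW_1W_1^\top=2t\Sigma'$. Then $\|\Psi\|_F>\sigma_i/(4n)$. The vector $W_1$ is a sum of $t$ differences $\zeta$ of two features. By (14), each satisfies
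$$\zeta^\top\Psi\zeta\le16t\,i^2\sigma_i^2/K\le128\,i^2n\|\Psi\|_F^2 .$$
By (8), $\mathbb E(W_1^\top\Psi W_1)^2\le131\,i^2n\|\Psi\|_F^4$. Since $\Pr(\omega_1>\Lambda\gamma)\le1/(2n\Lambda)$, Cauchy–Schwarz gives
$$\mathbb E[W_1^\top\Psi W_1;\ \omega_1>\Lambda\gamma]\le\|\Psi\|_F^2/2 .$$
As $\mathbb E\,W_1^\top\Psi W_1=\|\Psi\|_F^2$, it follows that $\|\mathbb E[W_1W_1^\top;\omega_1\le\Lambda\gamma]\|_F\ge\|\Psi\|_F/2$.

Condition all marks to be at most $\Lambda\gamma$. This event has probability at least $1/2$, so the failure probability and $\mathbb EH^4$ at most double. The mean mark does not increase, and now $\|H\|_2\ge\sigma_i/8$. Apply Lemma 3 and divide by $\sigma_i$, using $M=2^{-i}\sigma_i/\sqrt\varepsilon$:
$$\frac18\le Cc_0^{1/8}+C\log(300i^2)\,\big(\varepsilon^{1/4}+2^{-i/2}\big).$$
For $i_0$ large and $c_0$ small, this is false throughout $i_0\le i\le5L$. ∎

### A.5 Bounding the Trimming Radius

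Fix the trimmed pair of Lemma 4. By Lemma 2, it satisfies
$$\sigma\le C\sqrt\varepsilon M,\qquad |d|^2\le\Gamma\le C\rho M.\tag{15}$$
The conditional mean of $\beta$ given the supports is $\bar\beta=|d+U|^2-|V|^2$. Given the supports, $\alpha$ and $\beta$ are independent. Jensen's inequality therefore gives $\mathbb E|\beta-\bar\beta|\le\mathbb E|G-\mathbb E[G\mid\text{supports}]|\le2\Gamma$. With (5),
$$\mathbb E\big[|\bar\beta|;\ \mathcal E^c\big]\le3\Gamma.\tag{16}$$

**Lemma 5.** *This pair satisfies $M\le120\,v$.*

*Proof.* Suppose $v<M/120$, and assume that the ball of the first class has squared radius $M$. By minimality of that ball, $O=\{y:|y-\mu_P|^2>M/2\}$ has probability $q>1/(2K)$ under the *original* $P$.

Modify a trimmed episode by replacing $X_1$ with an independent draw $\mu_P+x$ from the original $P$ conditioned on $O$. We mark the modified quantities with a star. Then
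$$\bar\beta^*=\bar\beta+|x|^2-|\xi_1|^2+2\langle x-\xi_1,\,d+U-\xi_1\rangle .$$
Each of the following events has probability at least $0.9$, by Markov's inequality and the stated bound.

1. $|\bar\beta|\le M/12$, by (15), (16) and $\Pr(\mathcal E)\le64\varepsilon$.
2. $|\xi_1|^2\le M/12$, because $\mathbb E|\xi_1|^2\le v$.
3. $2|\langle x-\xi_1,d+U-\xi_1\rangle|\le|x|^2/6$. Given $x$, the left side has second moment at most $8|x|^2(|d|^2+\sigma)\le C\rho|x|^4$.
4. The conditional variance $4K^2S^{*\top}\Sigma_QS^*$ of $\beta^*$ given the supports is at most $CK\sqrt\varepsilon|x|^4$. Given $x$, its mean is at most $4K\sigma(|d+x|^2+2\sigma)$.
5. At most $20Kq$ of $X_2,\dots,X_K$ lie in $O$, because the mean count is at most $2Kq$.

All five hold with probability at least $1/2$, and then $\bar\beta^*\ge|x|^2/2$. By the one-sided Chebyshev inequality, event 5 and $\beta^*>0$ occur together with probability at least $1/(2+CK\sqrt\varepsilon)$.

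On the other hand, randomly permute the modified $X$-support. The resulting episode has density at most $64N/(Kq)$ with respect to an original episode, where $N$ counts the $X$-support features in $O$. On event 5 this density is at most $64\cdot22$. The probability just considered is therefore at most $C\varepsilon$.

Thus $1\le C(\varepsilon+K\varepsilon^{3/2})\le C(\varepsilon+L\sqrt\varepsilon)$, which is false for small $c_0$. ∎

### A.6 Derivation of Theorem 2

Lemma 5 and (15) give $v>0$, (3) and (4).

For (1) and (2), put $\Theta=|U|^2-|V|^2$ and $\theta=\|\Theta\|_2$. Split $\Theta$ into its mean, its centered diagonal terms, and its two off-diagonal sums. These parts are orthogonal, so
$$\theta^2=K^2(\operatorname{Tr}\Sigma_P-\operatorname{Tr}\Sigma_Q)^2+K\operatorname{Var}[|\xi_1|^2]+K\operatorname{Var}[|\eta_1|^2]+2K(K-1)\big(\|\Sigma_P\|_F^2+\|\Sigma_Q\|_F^2\big).\tag{17}$$
In particular $\sigma\le\theta$.

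By (8), the centered diagonal part has fourth moment at most $3\theta^4+16M^2\theta^2$. The sum $\sum_{i\ne j}\langle\xi_i,\xi_j\rangle$ is the average of $4\langle\sum_{i\in I}\xi_i,\sum_{j\notin I}\xi_j\rangle$ over all $I\subset\{1,\dots,K\}$. Lemma 1 bounds its squared $L^4$ norm by $C\sigma(\sigma+M)$, and the same holds for the $\eta_i$. Hence $\|\Theta\|_4^2\le C\theta(\theta+v)$.

Next, $\bar\beta-\Theta=|d|^2+2\langle d,U\rangle$ has $L^1$ norm at most $|d|^2+2|d|\sqrt\sigma\le C\rho v$. By (16) and Cauchy–Schwarz on $\mathcal E$,
$$\|\Theta\|_1\le C\rho v+8\sqrt\varepsilon\,\theta\le C\rho(\theta+v).$$
Hölder's inequality $\theta^3\le\|\Theta\|_1\|\Theta\|_4^2$ now gives $\theta^2\le C\rho(\theta+v)^2$. Since $\rho$ is small, $\theta^2\le C\rho v^2$. Together with (17), this proves (1) and (2). ∎

### A.7 Derivation of the Lower Bound in Theorem 1

Let $K\ge2$. By Cauchy–Schwarz, $\operatorname{Tr}(\Sigma_P^2)+\operatorname{Tr}(\Sigma_Q^2)\ge v^2/(2D)$. By (4), every $\varepsilon>0$ with $4\,\mathrm{Acc}_K\le\varepsilon\le c_0\log(2K)/K$ therefore satisfies $\varepsilon\ge K^2/(2CD)$. Hence
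$$4\,\mathrm{Acc}_K(P,Q)\ge\min\Big\{\frac{K^2}{2CD},\ \frac{c_0\log(2K)}{K}\Big\}.$$

Let $K=1$. Then $4\,\mathrm{Acc}_1\ge\Pr(G\ge0)=\Pr(\langle Z_0,Z_1\rangle\ge0)$. Draw $N$ independent copies of $Z_0$, and join two of them when their inner product is negative. At most $D+1$ vectors in $\mathbb R^D$ have pairwise negative inner products. By Turán's theorem, the graph has at most $\frac{D}{D+1}\cdot\frac{N^2}2$ edges. Taking expectations and letting $N\to\infty$ gives $\Pr(\langle Z_0,Z_1\rangle\ge0)\ge1/(D+1)$. ∎
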